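# Sharp Bounds on the Number of Hubs Reported by the Extended Joint Hub Graphical Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

The extended joint hub graphical lasso (EDOHA) estimates $K$ related networks and reports the non-zero columns of $K$ hub matrices as hubs. We compare the number of reported hubs with the smallest number that covers all edges of the same estimated networks. For an explicit region of tuning parameters and every positive hub fusion parameter in it, the worst-case ratio is exactly $K+1$. If the classes share a minimum cover, it is exactly $1+K/h_K$, where $h_K$ is the $K$th harmonic number. The first lower bound builds on an example with equal edge weights in which every class-specific hub is reported as a common hub. The error persists as the sample sizes grow. Fusing the symmetric parts of the hub matrices keeps the problem convex and reduces the ratio to 2 in the same region. No rule that ignores node labels and leaves a remainder of bounded degree has a smaller ratio.

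## Author summary

Hubs of estimated biological networks are candidates for experimental follow-up, so it matters how many unnecessary hubs a method can return. We answer this question for EDOHA, which was designed to separate common hubs from class-specific ones. When sufficiently many hubs of different classes interact, the term that shares information between classes can erase this distinction. We determine the largest possible inflation of the hub list over a range of tuning parameters, and show that a small change to the penalty reduces it to a factor of two.

## Introduction

A widely used way to find hubs in a Gaussian graphical model is to write the precision matrix as $\mathbf Z+\mathbf V+\mathbf V^T$, with $\mathbf Z$ sparse and $\mathbf V$ column-sparse. The column penalty comes from Mohan et al. [1], and Tan et al. [2] use it in the hub graphical lasso. JRmGRN [3] shares one matrix $\mathbf V$ among several classes. Xu, Jiang and Jiang [4] propose EDOHA, which gives each class its own matrix $\mathbf V^{(k)}$ and couples these matrices by a fused penalty of the type in [5]. Theorems 3 and 4 of [4] give tuning parameters for which all edges go to $\mathbf V$ or all go to $\mathbf Z$. Between these extremes, false hubs are assessed by simulation.

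An edge can be assigned to the column of either endpoint, so choosing hubs is a form of the vertex cover problem. The closest theory concerns the latent group lasso, of which the column penalty is a special case. Obozinski, Jacob and Vert [6] characterize its optimal decompositions and give conditions for recovering the active groups. Obozinski and Bach [7] show that it is the tightest convex relaxation of a set cover penalty. Neither treats fusion between latent components. For multiple graphs, Banerjee et al. [8] prove identifiability and estimation bounds with a single shared hub matrix. We know of no earlier bound comparing the number of hubs selected by a fused hub penalty with the number required.

We determine this ratio in the worst case. Without hub fusion, squared dual variables form a fractional matching, and the classical counting argument of Bar-Yehuda and Even [9] gives a factor of 2. With fusion, the two ends of an edge have different dual variables and that argument fails. We replace it by inequalities on level sets and construct networks for which the resulting bounds are asymptotically attained. The same inequalities give the sharp forms of Theorems 3 and 4 of [4].

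## Materials and methods

### The hub decomposition in EDOHA

There are $K$ classes and $p$ nodes. Diagonal entries are not penalized, so we ignore the diagonals of $\mathbf Z^{(k)}$ and $\mathbf V^{(k)}$. We write $\mathbf V_j^{(k)}$ for the $j$th column of $\mathbf V^{(k)}$ and $V_{ij}=(V_{ij}^{(1)},\dots,V_{ij}^{(K)})$, and similarly for other families of matrices. For $x\in\mathbb R^K$, put

$$T(x)=\sum_{k<l}|x_k-x_l|,\qquad N_Z(x)=2\lambda_1\|x\|_1+2\lambda_2T(x),\qquad N_V(x)=\lambda_3\|x\|_1+\lambda_5T(x).$$

The tuning parameters are nonnegative, and $\lambda_4>0$ throughout. The penalty of [4] is

$$P(\mathbf Z,\mathbf V)=\sum_{i<j}\big[N_Z(Z_{ij})+N_V(V_{ij})+N_V(V_{ji})\big]+\lambda_4\sum_{k,j}\|\mathbf V_j^{(k)}\|_2. \tag{1}$$

Given sample sizes $n_k$ and empirical covariances $\mathbf S^{(k)}$, EDOHA minimizes

$$\sum_k n_k\big[\operatorname{tr}(\mathbf S^{(k)}\mathbf\Theta^{(k)})-\log\det\mathbf\Theta^{(k)}\big]+P(\mathbf Z,\mathbf V),\qquad \mathbf\Theta^{(k)}=\mathbf Z^{(k)}+\mathbf V^{(k)}+(\mathbf V^{(k)})^T. \tag{2}$$

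Call $(\mathbf Z,\mathbf V)$ an *optimal decomposition* of $\mathbf\Theta$ if it minimizes the penalty under the constraint in (2). Every solution of (2) is an optimal decomposition of its own estimate. The edges of class $k$ are the pairs with $\Theta_{ij}^{(k)}\ne0$. As in [4], the reported hubs are

$$H^{(k)}=\{j:\mathbf V_j^{(k)}\ne0\}.$$

A *cover* of a network is a set of nodes meeting every edge. Let $\tau$ be the sum of the minimum cover sizes of the $K$ networks. When $\tau>0$, the *hub ratio* is $\sum_k|H^{(k)}|/\tau$.

For a set $A$ of $s$ classes, $N_Z(\mathbf 1_A)-N_V(\mathbf 1_A)=s\delta_s$, where

$$\delta_s=2\lambda_1-\lambda_3+(2\lambda_2-\lambda_5)(K-s).$$

Since $\delta_s$ is affine in $s$, its extremes are $\delta_1$ and $\delta_K$. Define

$$\delta_-=\min(\delta_1,\delta_K),\qquad \delta_+=\max(\delta_1,\delta_K,0),\qquad \rho=(\delta_+/\lambda_4)^2,\qquad h_s=\sum_{k=1}^s\frac1k.$$

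We use two conditions on the tuning parameters.

- **(T1)** $\delta_->0$.
- **(T2)** $(K-1)|2\lambda_2-\lambda_5|\le2\lambda_1+\lambda_3$.

Condition (T1) says that a large star with equal weights, present in any set of classes, is cheaper in $\mathbf V$ than in $\mathbf Z$. Condition (T2) prevents $\mathbf Z$ and $\mathbf V$ from cancelling. Both hold if $(K-1)|2\lambda_2-\lambda_5|<2\lambda_1-\lambda_3$. Neither restricts $\lambda_4$.

### Upper bounds on the number of hubs

Let $C^{(1)},\dots,C^{(K)}$ be any sets of nodes. Let $E$ be the number of pairs that, for some $k$, are edges of class $k$ with no endpoint in $C^{(k)}$. Thus $E=0$ for covers, while $E>0$ allows an elementary network among the other nodes.

**Theorem 1.** *Every optimal decomposition satisfies the following bounds.*

*a) For all tuning parameters, if $C^{(1)}=\dots=C^{(K)}=C$, then*

$$\sum_k|H^{(k)}\setminus C|\le\frac{K}{h_K}\big(K|C|+2K\rho E\big).$$

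*b) Under (T2), for arbitrary sets $C^{(k)}$,*

$$\sum_k|H^{(k)}|\le(K+1)\sum_k|C^{(k)}|+2K^2\rho E.$$

The proof is in S2 Text and uses the lemmas of S1 Text. It needs no assumption on the edge weights or on the data.

### Tuning parameters that give trivial decompositions

**Proposition 1.** *a) Under (T1), in every optimal decomposition and for every $j$, at most $K(\lambda_4/\delta_-)^2$ pairs $(i,k)$ have $Z_{ij}^{(k)}\ne0$.*

*b) If $\delta_->\lambda_4$, every optimal decomposition has $\mathbf Z=0$. If $\delta_-<\lambda_4$, this fails for some $\mathbf\Theta$.*

*c) If $\delta_+\sqrt{p-1}<\lambda_4$, every optimal decomposition has $\mathbf V=0$. If $\delta_+\sqrt{p-1}>\lambda_4$, this fails for some $\mathbf\Theta$.*

The proof is in S2 Text. Parts b) and c) contain Theorems 3 and 4 of [4] and are best possible apart from equality cases. For $K=1$, the sufficient conditions are those of [2]. Part a) shows that the edges missed by the reported hubs form networks of bounded degree.

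### A symmetrized hub penalty

The penalty (1) compares $V_{ij}$ across classes separately from $V_{ji}$. An edge with the same weight in two classes is therefore charged for being assigned to different endpoints. To remove this charge, replace $\mathbf V^{(k)}$ by $(\mathbf V^{(k)}+(\mathbf V^{(k)})^T)/2$ in the $\lambda_3$ and $\lambda_5$ terms. This gives the convex penalty

$$P_{\rm sym}(\mathbf Z,\mathbf V)=\sum_{i<j}\big[N_Z(Z_{ij})+N_V(V_{ij}+V_{ji})\big]+\lambda_4\sum_{k,j}\|\mathbf V_j^{(k)}\|_2, \tag{3}$$

which still fuses the weights of hub edges. Optimality refers to $P$ unless $P_{\rm sym}$ is named.

**Theorem 2.** *Under (T2), every decomposition optimal for $P_{\rm sym}$ satisfies*

$$\sum_k|H^{(k)}\setminus C^{(k)}|\le\sum_k|C^{(k)}|+2K^2\rho E.$$

*In particular, its hub ratio is at most 2. The same holds for EDOHA under (T2) when $\lambda_5=0$. Proposition 1a) also holds for $P_{\rm sym}$.*

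The proof is in S3 Text.

## Results

We specify only the off-diagonal entries of $\mathbf\Theta$. A large diagonal makes the matrices positive definite without affecting the decompositions.

### Class-specific hubs

Take disjoint sets $C^{(1)},\dots,C^{(K)}$ of $d$ nodes each. In class $k$, join every node of $C^{(k)}$ to every node outside $C^{(k)}$, and include no other edges. The nodes of $C^{(k)}$ have degree $p-d$ in class $k$, and all other nodes have degree $d$. For $p>2d$, the set $C^{(k)}$ is the unique minimum cover, so $\tau=Kd$.

**Theorem 3.** *Let $K\ge2$ and $\lambda_5>0$, assume (T1), and put $\kappa=\min(\lambda_5,\delta_-)$. In each case below, for all sufficiently large $p$, the optimal decomposition of these networks is unique and has the stated hubs.*

*a) If all weights equal 1 and $d>(\lambda_4/(2\kappa))^2$, then $H^{(k)}=C^{(1)}\cup\dots\cup C^{(K)}$ for every $k$.*

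*b) If all weights equal 1, $\lambda_5<\delta_-$ and $d<(\lambda_4/(2\lambda_5))^2$, then $H^{(k)}=C^{(k)}$ for every $k$.*

*c) If $d>(\lambda_4/\kappa)^2$, there are positive weights for which $|H^{(k)}|=(K+1)d-1$ for every $k$.*

*d) If all weights equal 1 and the penalty is $P_{\rm sym}$, then $H^{(k)}=C^{(k)}$ for every $k$, whatever the value of $d$.*

The proof is in S5 Text and uses the certificate of S4 Text. When $\lambda_5<\delta_-$, parts a) and b) give a sharp transition at $d=(\lambda_4/(2\lambda_5))^2$. Below it, EDOHA identifies all hubs correctly. Above it, EDOHA reports every class-specific hub as common.

**Remark 1.** Take $K=3$, $p=700$ and $(\lambda_1,\dots,\lambda_5)=(1,0.25,1,1.5,0.5)$. These values satisfy Corollary 1a) of [4], and this $p$ is large enough for the inequalities in S5 Text. Two hubs per class are recovered exactly. With three hubs per class, all nine are reported as common.

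The obstruction does not depend on equal weights.

**Proposition 2.** *Let $\lambda_5>0$ and assume (T1). Suppose an optimal decomposition reports $i$ as a hub in class $k$ only, and let $l\ne k$. The number of nodes $j$ that are reported in class $l$ only and satisfy $\Theta_{ij}^{(k)}\Theta_{ij}^{(l)}>0$ is at most*

$$\Big(\frac{\lambda_4}{2\lambda_5}\Big)^2+K\Big(\frac{\lambda_4}{\delta_-}\Big)^2.$$

The proof is in S5 Text. True hub sets that violate this bound cannot be returned by any optimal decomposition of the true networks, whatever the magnitudes of the weights.

### Common hubs

Fusion can inflate the hub list even when all true hubs are common.

**Theorem 4.** *Let $K\ge2$ and $\lambda_5>0$, and assume (T1). Let $d>(\lambda_4/\kappa)^2$ be an integer and put $q=\lceil d/h_K\rceil-1$. For all sufficiently large $p$, there are networks with the following properties.*

- *The same set $C$ of $Kd$ nodes is the unique minimum cover in every class.*
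- *The optimal decomposition is unique, and in every class it reports $C$ and $K^2q$ further nodes.*

The proof is in S6 Text. The hub ratio is $1+Kq/d$, which tends to $1+K/h_K$ as $d\to\infty$.

### The factor two

Fix $\Delta\ge0$. A *hub rule* assigns sets $H^{(k)}$ to any $K$ networks so that deleting $H^{(k)}$ from network $k$ leaves maximum degree at most $\Delta$. Under (T1), optimal decompositions for both $P$ and $P_{\rm sym}$ have this property with $\Delta=K(\lambda_4/\delta_-)^2$.

**Proposition 3.** *Suppose a hub rule always has hub ratio at most $\alpha$.*

*a) If the rule commutes with relabelling the nodes, then $\alpha\ge2$.*

*b) If the rule runs in polynomial time and $\alpha<2$, then minimum vertex cover can be approximated in polynomial time within a constant below 2.*

Approximating vertex cover within any constant below 2 is NP-hard under the Unique Games Conjecture [10]. A recent preprint [11] states this hardness without the conjecture.

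**Corollary 1.** *Let $K\ge2$ and fix tuning parameters satisfying (T1) and (T2). The supremum of the hub ratio over all $p$, all networks and all optimal decompositions is given in Table 1.*

**Table 1.** Worst-case hub ratios.

| Penalty | All networks | Networks sharing a minimum cover |
|---|---|---|
| EDOHA, $\lambda_5>0$ | $K+1$ | $1+K/h_K$ |
| EDOHA, $\lambda_5=0$ | $2$ | $2$ |
| Symmetrized, $\lambda_5\ge0$ | $2$ | $2$ |

Both statements are proved in S7 Text.

### From networks to data

**Proposition 4.** *Fix $p$, the tuning parameters and positive definite matrices $\mathbf\Theta^{(k)}$. The following hold for both $P$ and $P_{\rm sym}$.*

*a) For any $n_k$, some positive multiple of $\mathbf\Theta$ is the estimate in (2) for suitable positive definite $\mathbf S^{(k)}$.*

*b) Suppose $\mathbf\Theta$ has a unique optimal decomposition. Draw $n_k$ independent Gaussian samples with precision matrix $\mathbf\Theta^{(k)}$, and solve (2) with parameters $\gamma_n(\lambda_1,\dots,\lambda_5)$, where $\gamma_n>0$. If $n=\min_kn_k\to\infty$ and $\gamma_n/n\to0$, the estimated decomposition converges in probability to that of $\mathbf\Theta$.*

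The proof is in S7 Text. In this limit, the false hubs of Theorems 3 and 4 are reported with probability tending to one. In Theorem 3a), each false column carries half the weight of every edge at its node, so it is not a negligible column.

## Discussion

Under (T1) and (T2), every positive $\lambda_5$ raises the worst-case hub ratio from 2 to $K+1$. The cause is that EDOHA fuses the assignment of edges to endpoints along with their weights. The penalty (3) fuses only the weights and restores the optimal ratio. For the original penalty, Theorem 3 suggests keeping $\lambda_5<\lambda_4/(2\sqrt d)$ when a class-specific hub may interact with $d$ hubs of another class.

The results have several limits. They concern hubs defined as non-zero columns, and a degree threshold of the kind used in [12] would separate the true hubs in our examples. The upper bounds refer to the estimated networks, including any spurious edges. The examples are built for fixed ratios of the tuning parameters, and they need many hubs when $\lambda_5/\lambda_4$ is small. The false columns in Theorem 4 have widely different norms. We have not studied the estimation accuracy of (3) or data-driven tuning. Finally, when (T2) fails, Theorem 1a) applied to the union of the covers bounds the hub ratio by $K+K^2/h_K$, but we do not know its exact value there.

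## Supporting information

### S1 Text. Level set inequalities

A *level set* of $x\in\mathbb R^K$ is a nonempty set $A=\{k:\sigma x_k\ge t\}$ with $t>0$ and $\sigma=\pm1$. We call $\sigma\mathbf 1_A$ its *layer*. The support of $x$ is a disjoint union of at most two level sets.

Let $N$ be $N_Z$, $N_V$ or $\|\cdot\|_1$. For a layer of $x$ and small $t>0$, checking each absolute value gives

$$N(x-t\sigma\mathbf 1_A)=N(x)-tN(\mathbf 1_A). \tag{4}$$

Moreover, $x$ is a positive combination $\sum_rt_r\sigma_r\mathbf 1_{A_r}$ of its layers, and $N(x)=\sum_rt_rN(\mathbf 1_{A_r})$. This is the standard level set formula for total variation; see, for example, [13]. It implies

$$N_Z(x)\ge N_V(x)+\delta_-\|x\|_1. \tag{5}$$

Let $(\mathbf Z,\mathbf V)$ be optimal. By the subdifferential sum rule, there is a family $\mathbf U$ satisfying

$$\|\mathbf U_j^{(k)}\|_2\le1,\qquad \mathbf V_j^{(k)}=\|\mathbf V_j^{(k)}\|_2\,\mathbf U_j^{(k)}, \tag{6}$$

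such that $(\mathbf Z,\mathbf V)$ remains a minimizer when each column norm is replaced by the inner product with $\mathbf U_j^{(k)}$. This linearized problem separates over pairs. For a fixed pair, write

$$\theta=\Theta_{ij},\quad z=Z_{ij},\quad a=V_{ij},\quad b=V_{ji},\quad u=U_{ij},\quad w=U_{ji}.$$

Here $a,u$ belong to the columns of node $j$, and $b,w$ to those of node $i$. The triple $(z,a,b)$ minimizes

$$N_Z(z)+N_V(a)+N_V(b)+\lambda_4\langle u,a\rangle+\lambda_4\langle w,b\rangle\quad\text{subject to }z+a+b=\theta. \tag{7}$$

By (6), $u_k$ has the sign of $a_k$ whenever $a_k\ne0$, and likewise for $w$ and $b$.

**Lemma 1.** *(i) For every level set $A$ of $b$,*

$$\sum_{k\in A}|w_k|\le\sum_{k\in A}|u_k|\qquad\text{and}\qquad\sum_{k\in A}|w_k|\le|A|\sqrt\rho.$$

*(ii) For every level set $A$ of $z$, $\lambda_4\sum_{k\in A}|u_k|\ge|A|\delta_-$.*

*(iii) If $\theta=0$, then $a=b=0$. Under (T2), $\theta_k=0$ implies $a_k=b_k=0$.*

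*Proof.* (i) Move $t$ times a layer of $b$ to $a$. By (4) and the triangle inequality, (7) changes by at most $t\lambda_4\sum_A(|u_k|-|w_k|)$. Moving it to $z$ instead changes (7) by at most $t(|A|\delta_+-\lambda_4\sum_A|w_k|)$. Both quantities must be nonnegative.

(ii) Moving $t$ times a layer of $z$ to $a$ changes (7) by at most $t(\lambda_4\sum_A|u_k|-|A|\delta_-)$.

(iii) If $\theta=0$, the zero triple has value 0, while the value of $(z,a,b)$ is positive unless $a=b=0$.

Now assume (T2), and suppose $\theta_k=0$ but $(a_k,b_k)\ne0$ for some $k$. Then two of $z,a,b$, say $x$ and $y$, give a nonempty set $A=\{k:x_k>0>y_k\}$. Replace them by $x-t\mathbf 1_A$ and $y+t\mathbf 1_A$, with $t>0$ small.

For $k\in A$ and $l\notin A$, either $x_l\le0$ or $y_l\ge0$. Hence one of $|x_k-x_l|$ and $|y_k-y_l|$ falls by $t$, and the other rises by at most $t$. If $x,y$ are $a,b$, the $N$ terms do not increase. If one of them is $z$, these terms change by at most

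$$t|A|\big[(K-1)|2\lambda_2-\lambda_5|-2\lambda_1-\lambda_3\big]\le0.$$

In both cases the linear terms strictly decrease, a contradiction. ∎

The next inequality produces the harmonic number. Its proof is motivated by isotonic regression.

**Lemma 2.** *Let $\eta_1\ge\dots\ge\eta_s>0$, $b\in\mathbb R^s$ and $w_k=b_k/\eta_k$. Suppose $v\in[0,\infty)^s$ satisfies $\sum_A|w_k|\le\sum_Av_k$ for every level set $A$ of $b$. Then*

$$\sum_{k=1}^s\frac{w_k^2}{k}\le\sum_{k=1}^sv_k^2.$$

*Proof.* It suffices to prove the inequality with both sums restricted to $I=\{k:b_k>0\}$, and then apply it to $-b$. All vectors below are restricted to $I$. Put

$$\phi_k=\max\{w_l/l:\ l\in I,\ b_l\le b_k\}.$$

This is a positive nondecreasing function of $b_k$. So $\phi$ is a nonnegative combination of indicators of level sets, and

$$\langle\phi,w\rangle\le\langle\phi,v\rangle\le\|\phi\|_2\|v\|_2. \tag{8}$$

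Let $f$ be a value of $\phi$ and $B=\{k:\phi_k=f\}$. Choose $k_0\in B$ with smallest $b_{k_0}$, and let $l$ attain the maximum defining $\phi_{k_0}$. Then $w_l=lf$ and $f\le\phi_l\le\phi_{k_0}=f$. Thus $l\in B$, and $b_l\le b_k$ for all $k\in B$.

Let $m\ge1$ be the number of $k\in B$ with $k\ge l$. Each of them has $b_k\ge b_l$ and $\eta_k\le\eta_l$, so $w_k\ge lf$. Also $|B|\le l-1+m\le lm$. Therefore $\sum_Bw_k\ge|B|f$.

Multiplying by $f$ and summing over the values of $\phi$ gives $\|\phi\|_2^2\le\langle\phi,w\rangle$. With (8), this yields $\langle\phi,w\rangle\le\|v\|_2^2$. The lemma follows because $\phi_k\ge w_k/k$. ∎

### S2 Text. The proofs of Theorem 1 and Proposition 1

*Theorem 1a).* Suppose $i\notin C$ is a hub in $s\ge1$ classes. Number these classes so that $\eta_k=\|\mathbf V_i^{(k)}\|_2$ is nonincreasing. The corresponding columns of $\mathbf U$ are unit vectors, so

$$h_s=\sum_{j\ne i}\sum_{k=1}^s\frac{(U_{ji}^{(k)})^2}{k}.$$

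We bound each inner sum by Lemmas 1(i) and 2. For $j\in C$, take $v_k=|U_{ij}^{(k)}|$. For $j\notin C$ with $\Theta_{ij}\ne0$, take $v_k=\sqrt\rho$, and let $E_i$ be the number of these $j$. The other terms vanish by Lemma 1(iii). Since $h_s/s$ is nonincreasing,

$$\frac{h_K}{K}\,s\le h_s\le\sum_{j\in C}\sum_{k=1}^K(U_{ij}^{(k)})^2+K\rho E_i.$$

Sum over these $i$. By (6), the first terms total at most $K|C|$, and $\sum_iE_i\le2E$. ∎

*Theorem 1b).* Put $C=\bigcup_kC^{(k)}$, $A_j=\{k:j\in C^{(k)}\}$ and $s_j=|A_j|$. A node $i\notin C$ is a hub in exactly

$$\sum_{j\ne i}\ \sum_{k\in\operatorname{supp}V_{ji}}(U_{ji}^{(k)})^2$$

classes. If the pair $\{i,j\}$ is counted in $E$, Lemma 1(i) bounds its inner sum by $K^2\rho$. Otherwise $\Theta_{ij}$ is supported on $A_j$, and so is $V_{ji}$ by Lemma 1(iii). Lemma 1(i) then bounds the inner sum by

$$\Big(\sum_{k\in A_j}|U_{ij}^{(k)}|\Big)^2\le s_j\sum_{k\in A_j}(U_{ij}^{(k)})^2.$$

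For fixed $j$, these bounds sum over $i$ to at most $s_j^2$. Each node of $C$ is reported at most $K$ times, so

$$\sum_k|H^{(k)}|\le\sum_{j\in C}(K+s_j^2)+2K^2\rho E.$$

Finally, $K+s^2\le(K+1)s$ for $1\le s\le K$. ∎

*Proposition 1.* a) By Lemma 1(ii) and the Cauchy–Schwarz inequality, $\|U_{ij}\|_2^2\ge|\operatorname{supp}Z_{ij}|(\delta_-/\lambda_4)^2$. Sum over $i$ and use (6).

b) Since $|u_k|\le1$, Lemma 1(ii) shows that $z\ne0$ forces $\delta_-\le\lambda_4$. Conversely, suppose $\delta_s<\lambda_4$, and take a single edge with weights $\mathbf 1_A$, where $|A|=s$. A decomposition with $\mathbf Z=0$ costs at least $N_V(\mathbf 1_A)+s\lambda_4>N_Z(\mathbf 1_A)$, so it is not optimal.

c) Summing Lemma 1(i) over the layers of $b$ gives $\langle w,b\rangle\le\sqrt\rho\,\|b\|_1$. Summing over $j$ gives

$$\sum_k\|\mathbf V_i^{(k)}\|_2\le\sqrt\rho\sum_k\|\mathbf V_i^{(k)}\|_1\le\sqrt{\rho(p-1)}\sum_k\|\mathbf V_i^{(k)}\|_2.$$

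Hence $\mathbf V=0$ if $\rho(p-1)<1$. Conversely, suppose $\delta_s\sqrt{p-1}>\lambda_4$, and take a star with $p-1$ edges of weights $\mathbf 1_A$, where $|A|=s$. Moving it from $\mathbf Z$ to the columns of its center changes the cost by $s\lambda_4\sqrt{p-1}-s\delta_s(p-1)<0$. ∎

### S3 Text. The proof of Theorem 2

Linearize (3) as in S1 Text. In (7), the terms $N_V(a)+N_V(b)$ become $N_V(a+b)$. Any vector can now be moved between $a$ and $b$ without changing the $N$ terms, so $u=w$. Thus each $\mathbf U^{(k)}$ is symmetric.

By (6), $a_k$ and $b_k$ are nonnegative multiples of $u_k$. Put $y=a+b$. Then $a$ and $b$ are supported in $\operatorname{supp}y$, and $u$ has the sign of $y$ there. The pair $(z,y)$ minimizes

$$N_Z(z)+N_V(y)+\lambda_4\langle u,y\rangle\quad\text{subject to }z+y=\theta.$$

The moves in Lemma 1, applied to $z$ and $y$, give three conclusions.

1. $\sum_{k\in\operatorname{supp}y}|u_k|\le K\sqrt\rho$.
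2. Lemma 1(ii) holds, and hence so does Proposition 1a).
3. Under (T2), $\theta_k=0$ implies $y_k=0$.

By (6) and symmetry,

$$\sum_k|H^{(k)}\setminus C^{(k)}|=\sum_k\sum_{i\notin C^{(k)}}\ \sum_{j:\,V_{ji}^{(k)}\ne0}(U_{ij}^{(k)})^2.$$

The terms with $j\in C^{(k)}$ total at most $\sum_k|C^{(k)}|$. By conclusion 3, every other term belongs to a pair counted in $E$. By conclusion 1, such a pair contributes at most $K^2\rho$ in each orientation. This proves the bound.

When $\lambda_5=0$, we have $P\ge P_{\rm sym}$, with equality if no $a_k,b_k$ have opposite signs. The minimizers of $P_{\rm sym}$ have this property. So the two minima agree, and every minimizer of $P$ minimizes $P_{\rm sym}$. ∎

### S4 Text. A certificate for unique decompositions

For a set $A$ of classes, write $T_A(x)=\sum_{k<l,\ k,l\in A}|x_k-x_l|$. Describing all optimal columns as multiples of one dual vector follows [6].

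**Lemma 3.** *Assume (T1). Let $\mathbf V$ have nonnegative entries, and let $\Theta_{ij}=V_{ij}+V_{ji}$. Suppose $\mathbf U$ satisfies (6) and the following conditions.*

*(C1) $U_{ij}^{(k)}$ is positive on the edges of class $k$ and zero elsewhere. If $\mathbf V_j^{(k)}=0$, then $\|\mathbf U_j^{(k)}\|_2<1$.*

*(C2) For each pair with $A=\operatorname{supp}\Theta_{ij}\ne\emptyset$, there is $c\in[0,\delta_-)$ such that*

$$\langle c\mathbf 1_A-\lambda_4U_{ij},x\rangle\le\lambda_5T_A(x)\quad\text{for all }x,$$

*with equality at $x=V_{ij}$. The same holds with $i$ and $j$ exchanged, for the same $c$.*

*(C3) Every connected component of network $k$ contains a node with $\mathbf V_j^{(k)}=0$.*

*Then $(0,\mathbf V)$ is the unique optimal decomposition of $\mathbf\Theta$.*

*Proof.* For each pair, define the linear forms

$$g(x)=\lambda_3\sum_{k\in A}x_k+\lambda_5\sum_{k\in A,\,l\notin A}(x_k-x_l),\qquad G_{ij}(x)=g(x)+c\sum_{k\in A}x_k.$$

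Both are zero if $A=\emptyset$. We have $N_V(x)\ge g(x)+\lambda_5T_A(x)$, with equality for nonnegative $x$ supported on $A$. By (C2),

$$N_V(x)+\lambda_4\langle U_{ij},x\rangle\ge G_{ij}(x), \tag{9}$$

with equality at $V_{ij}$, and likewise for $U_{ji}$ and $V_{ji}$. By (5), $N_Z(x)>G_{ij}(x)$ for $x\ne0$.

Let $(\tilde{\mathbf Z},\tilde{\mathbf V})$ be any decomposition. Using $\|\tilde{\mathbf V}_j^{(k)}\|_2\ge\langle\mathbf U_j^{(k)},\tilde{\mathbf V}_j^{(k)}\rangle$, we obtain

$$P(\tilde{\mathbf Z},\tilde{\mathbf V})\ge\sum_{i<j}G_{ij}(\Theta_{ij})=P(0,\mathbf V).$$

Equality forces $\tilde{\mathbf Z}=0$ and $\tilde{\mathbf V}_j^{(k)}-\mathbf V_j^{(k)}=t_{jk}\mathbf U_j^{(k)}$ for scalars $t_{jk}$. By (C1), it also forces $\tilde{\mathbf V}_j^{(k)}=0$ whenever $\mathbf V_j^{(k)}=0$, and there we take $t_{jk}=0$. On each edge of class $k$,

$$t_{jk}U_{ij}^{(k)}+t_{ik}U_{ji}^{(k)}=0,$$

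with both coefficients positive. So the value zero propagates along edges, and (C3) gives $\tilde{\mathbf V}=\mathbf V$. ∎

Call a pair *balanced* if

- $V_{ij}$ and $V_{ji}$ are each constant on $A$;
- $U_{ij}$ and $U_{ji}$ have the same mean $\bar u<\delta_-/\lambda_4$ on $A$; and
- their entries lie in $[0,2\lambda_5/\lambda_4]$ and vanish outside $A$.

A balanced pair satisfies (C2) with $c=\lambda_4\bar u$. Indeed, $\xi=c\mathbf 1_A-\lambda_4U_{ij}$ has sum zero. If $|A|=1$, then $\xi=0$. If $|A|\ge2$, then

$$\langle\xi,x\rangle=\frac1{|A|}\sum_{k<l,\ k,l\in A}(\xi_k-\xi_l)(x_k-x_l)\le\lambda_5T_A(x).$$

Both sides vanish when $x$ is constant on $A$.

### S5 Text. The proofs of Theorem 3 and Proposition 2

Let $R$ be the set of nodes outside all the $C^{(k)}$, and let $\mathbf e_k$ be the $k$th unit vector of $\mathbb R^K$. Throughout the proof of Theorem 3, $j\in C^{(k)}$, $i\in C^{(l)}$ with $l\ne k$, and $x\in R$. Every network is connected, and in each construction some node of $R$ has zero columns in all classes. Hence (C3) holds.

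*Theorem 3a).* Set

$$V_{xj}=\mathbf e_k,\qquad V_{jx}=0,\qquad V_{ij}=V_{ji}=\tfrac12(\mathbf e_k+\mathbf e_l).$$

The column of $j$ has norm $\eta=(|R|+(K-1)d/4)^{1/2}$ in class $k$, and norm $\sqrt d/2$ in every other class. So (6) holds for large $p$ with

$$U_{xj}=U_{jx}=\frac{\mathbf e_k}{\eta},\qquad U_{ij}=\frac{\mathbf e_k}{2\eta}+\frac{\mathbf e_l}{\sqrt d}. \tag{10}$$

As $p\to\infty$, we have $\eta\to\infty$. The columns of $\mathbf U$ at $x$ have norm $\sqrt d/\eta<1$, which gives (C1), and the pairs $\{x,j\}$ are balanced.

The vectors $U_{ij}$ and $U_{ji}$ have the same mean on $\{k,l\}$, and it tends to $1/(2\sqrt d)<\delta_-/\lambda_4$. Their entries are at most $1/\sqrt d<2\lambda_5/\lambda_4$. So these pairs are balanced too, and Lemma 3 applies.

*Theorem 3b).* Put $\varepsilon=(p-d)^{-1/2}$ and set

$$V_{xj}=V_{ij}=\mathbf e_k,\qquad V_{jx}=0,\qquad U_{xj}=U_{jx}=\varepsilon\mathbf e_k,\qquad U_{ij}=\varepsilon\mathbf e_k+\Big(\varepsilon+\frac{2\lambda_5}{\lambda_4}\Big)\mathbf e_l.$$

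Where a column of $\mathbf V$ is zero, the column of $\mathbf U$ has norm at most $\sqrt d\,(\varepsilon+2\lambda_5/\lambda_4)$. This is below 1 for large $p$, so (6) and (C1) hold. The pairs $\{x,j\}$ are balanced for large $p$.

For $\{i,j\}$, take $c=\lambda_5+\lambda_4\varepsilon$, which is below $\delta_-$ for large $p$. Then $c\mathbf 1_A-\lambda_4U_{ij}=\lambda_5(\mathbf e_k-\mathbf e_l)$. So the inequality in (C2) holds, with equality at $V_{ij}=\mathbf e_k$. The other orientation is symmetric, and Lemma 3 applies.

*Theorem 3c).* Remove a set $D$ of $d-1$ nodes from $R$. With the reduced set $R$, define

$$\eta^2=d\big(|R|+(K-1)d/4\big).$$

On pairs not meeting $D$, use $\mathbf V$ from part a), and use (10) with this $\eta$. For $y\in D$, set

$$V_{yj}=V_{jy}=\frac{\eta}{\sqrt d}\,\mathbf e_k,\qquad U_{yj}=U_{jy}=\frac{\mathbf e_k}{\sqrt d}.$$

In class $k$, the column of $j$ has squared norm $\eta^2/d+(d-1)\eta^2/d=\eta^2$. Each column of $y$ also has norm $\eta$, so (6) holds. The new pairs are balanced because $\lambda_4/\sqrt d<\kappa$, and the other checks are those of part a). By Lemma 3, the hubs in every class are $D\cup\bigcup_lC^{(l)}$.

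*Theorem 3d).* Take $\mathbf V$ and $\varepsilon$ from part b). On each pair, set $U_{ij}=U_{ji}=\varepsilon\mathbf 1_A$ and $c=\lambda_4\varepsilon$. For large $p$, (6) and (C1) hold and $c<\delta_-$. Inequality (9) holds for all $x$, with equality at $V_{ij}+V_{ji}=\mathbf 1_A$. Apply it once to $\tilde V_{ij}+\tilde V_{ji}$, instead of to the two summands separately. The proof of Lemma 3 then goes through for $P_{\rm sym}$. ∎

*Proposition 2.* By Proposition 1a), at most $K(\lambda_4/\delta_-)^2$ of the nodes $j$ in question have $Z_{ij}\ne0$. Let $J$ be the set of the others. For $j\in J$,

$$V_{ji}=\Theta_{ij}^{(k)}\mathbf e_k,\qquad V_{ij}=\Theta_{ij}^{(l)}\mathbf e_l,$$

and the two weights have a common sign $\sigma_j$.

For all $j\in J$ and small $t>0$, move $t\sigma_j\mathbf e_l$ from $V_{ij}$ to $V_{ji}$. Then $N_V(V_{ij})$ falls by $t(\lambda_3+(K-1)\lambda_5)$, while $N_V(V_{ji})$ changes by $t(\lambda_3+(K-3)\lambda_5)$. The norm of $\mathbf V_i^{(l)}$ rises from 0 to $t\sqrt{|J|}$, and no other column norm rises. Optimality gives $2\lambda_5|J|\le\lambda_4\sqrt{|J|}$. ∎

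### S6 Text. The proof of Theorem 4

The construction makes Lemma 2 nearly tight. Identify the classes with $\mathbb Z_K$. There are three kinds of nodes.

- The set $C$ consists of $K$ groups of $d$ nodes, indexed by $g\in\mathbb Z_K$.
- The set $D$ consists of $K^2$ groups of $q$ nodes, indexed by $(x,y)\in\mathbb Z_K^2$.
- The set $R$ contains the remaining nodes, and we require $|R|>Kd$.

For $0<\varepsilon<1$ and $k,s\in\{1,\dots,K\}$, put

$$\nu_k=\Big(d\sum_{s=k}^K\varepsilon^{2s}\Big)^{1/2},\qquad \mu_s=\frac1s\sum_{k=1}^s\frac{\varepsilon^s}{\nu_k},\qquad \Lambda=q\sum_{s=1}^Ks\mu_s^2.$$

For $k\le s$, we have $\varepsilon^s/\nu_k\le1/\sqrt d$. As $\varepsilon\to0$, this ratio tends to $1/\sqrt d$ if $k=s$ and to 0 if $k<s$. Hence $\mu_s\to1/(s\sqrt d)$ and $\Lambda\to qh_K/d<1$. Fix $\varepsilon$ with $\Lambda<1$, and let $\beta=((1-\Lambda)/|R|)^{1/2}$.

Let $j\in C$ lie in group $g$ and $i\in D$ in group $(x,y)$. The *type* of the pair is the number $s\in\{1,\dots,K\}$ congruent to $g+y$. Its set of classes is $A=\{x+1,\dots,x+s\}$. Set

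$$V_{ij}=\mu_s\mathbf 1_A,\qquad V_{ji}=\varepsilon^s\mathbf 1_A.$$

For $j\in C$ and $r\in R$, set $V_{rj}=\beta\mathbf 1$ and $V_{jr}=0$. All other entries are zero, and $\Theta_{ij}=V_{ij}+V_{ji}$.

Every edge meets $C$, and each class contains all edges between $C$ and $R$. A cover must therefore contain all of $C$ or all of $R$. Since $|R|>|C|$, the set $C$ is the unique minimum cover in every class.

We next compute the column norms. A node $i\in D$ lies in $d$ pairs of each type, so its column in class $x+k$ has norm $\nu_k$. Now fix $j\in C$ and a class. Each type $s$ corresponds to one value of $y$, and exactly $s$ values of $x$ put that class in $A$. So the column of $j$ has squared norm $\Lambda+|R|\beta^2=1$.

Accordingly, define

$$U_{ij}=\mu_s\mathbf 1_A,\qquad U_{ji}^{(x+k)}=\frac{\varepsilon^s}{\nu_k}\quad(1\le k\le s),\qquad U_{rj}=U_{jr}=\beta\mathbf 1,$$

with all other entries zero. The columns of $\mathbf U$ at $r\in R$ have squared norm $Kd\beta^2<1$. Thus (6) and (C1) hold.

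Every entry of $\mathbf U$ is at most $1/\sqrt d<\kappa/\lambda_4$. By the definition of $\mu_s$, the two orientations of each pair have the same mean. Hence all pairs are balanced. Each network is connected and contains $R$, which gives (C3). By Lemma 3, the optimal decomposition is unique and $H^{(k)}=C\cup D$ for every $k$. ∎

### S7 Text. The proofs of Propositions 3 and 4 and Corollary 1

*Proposition 3.* a) In every class, use the complete bipartite graph with two parts of size $t>\Delta$ and unit weights. Its automorphisms act transitively on the nodes, so $H^{(k)}$ is empty or contains all $2t$ nodes. It cannot be empty, since $t>\Delta$. A minimum cover has $t$ nodes.

b) Given a graph with minimum cover size $\tau_0$, replace each node by $t>\Delta$ copies and each edge by all edges between the corresponding copies. Use this graph in every class. Then $\tau\le Kt\tau_0$, so some reported set $H^{(k)}$ has at most $\alpha t\tau_0$ nodes.

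Select the original nodes that have at most $\Delta$ copies outside $H^{(k)}$. They form a cover, because an uncovered edge would leave a node of degree greater than $\Delta$. Their number is at most $\alpha\tau_0t/(t-\Delta)$. For a large constant $t$, the factor $\alpha t/(t-\Delta)$ is below 2. ∎

*Corollary 1.* The upper bounds are Theorems 1 and 2, applied to minimum covers with $E=0$. For the first row, let $d\to\infty$ in Theorems 3c) and 4.

For the other rows, use the graph from Proposition 3a) with $t>K(\lambda_4/\delta_-)^2$. Average an optimal decomposition over the automorphisms of the graph. By convexity the average is optimal, and its hub sets are invariant. They are nonempty by Proposition 1a), so the ratio is 2. ∎

*Proposition 4.* Let $\Omega(\mathbf\Theta)$ be the minimum of the penalty over all decompositions. This function is finite, nonnegative, convex and positively homogeneous. In particular, it is continuous.

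a) Let $\mathbf G$ be a subgradient of $\Omega$ at $\mathbf\Theta$ in the space of symmetric matrices. It is also a subgradient at $t\mathbf\Theta$ for every $t>0$. Put

$$\mathbf S^{(k)}=(t\mathbf\Theta^{(k)})^{-1}-\mathbf G^{(k)}/n_k.$$

These matrices are positive definite for small $t$, and $t\mathbf\Theta$ satisfies the optimality condition for (2).

b) For $n>p$, each $\mathbf S^{(k)}$ is almost surely invertible. Comparing the estimate $\hat{\mathbf\Theta}$ with the family $\mathbf S^{-1}$ gives

$$\sum_kn_k\big[\operatorname{tr}(\mathbf S^{(k)}\hat{\mathbf\Theta}^{(k)})-\log\det(\mathbf S^{(k)}\hat{\mathbf\Theta}^{(k)})-p\big]\le\gamma_n\,\Omega(\mathbf S^{-1}).$$

Each bracket is nonnegative, and $\mathbf S^{-1}\to\mathbf\Theta$ in probability. So each bracket tends to zero. It follows that all eigenvalues of $\mathbf S^{(k)}\hat{\mathbf\Theta}^{(k)}$ tend to 1, and hence $\hat{\mathbf\Theta}\to\mathbf\Theta$ in probability.

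Scaling the penalty by $\gamma_n$ does not change optimal decompositions. Along any sequence converging to $\mathbf\Theta$, they are bounded, because $\lambda_4\sum_{k,j}\|\mathbf V_j^{(k)}\|_2\le\Omega$. By continuity of the penalty and of $\Omega$, every limit point is optimal for $\mathbf\Theta$. Uniqueness gives the convergence. ∎
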